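\documentclass[10pt]{amsart}

\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On the critical threshold value of complete simple games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
  Freixas and Kurz (2014) proved that the critical threshold value of a complete simple game on $n$ voters is
  $O(n\log\log n/\log n)$, and conjectured that the worst case has order $\sqrt{n}$. Hof, Kern, Kurz, Pashkovich,
  and Paulusma (2020) obtained the upper bound $\sqrt{n}\ln n$. We show by a shorter argument, which uses only the
  two weights $1$ and $1/\sqrt{n}$, that the critical threshold value of every complete simple game on $n$ voters
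  is less than $2\sqrt{n}$. This implies the theorem of Freixas and Kurz and, together with their lower bound,
  proves their conjecture on complete simple games.
\end{abstract}

\section{Introduction}

\noindent
A simple game $\chi$ divides the subsets of a set $N=\{1,\dots,n\}$ of voters into winning and losing coalitions,
in such a way that $N$ wins, $\emptyset$ loses, and supersets of winning coalitions win. The game is weighted if the
voters can be given weights under which every winning coalition is heavier than every losing one. To quantify the
failure of this property, Gvozdeva, Hemaspaandra, and Slinko \cite{GHS} asked for weights that give at least $1$ to
all winning coalitions and at most $\alpha$ to all losing coalitions. The least $\alpha\ge 1$ for which such weights
exist is the critical threshold value $\mu(\chi)$. For $n\ge 4$ it is at most $n/4$, and this bound is attained when
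$n$ is even, see \cite{FK,HKKPP,Pashkovich}.

In a complete simple game the voters can be ranked by their influence, and much smaller values can be expected.
Let $c_\mathcal{C}(n)$ be the maximum of $\mu(\chi)$ over the complete simple games on $n$ voters. Using
geometrically decreasing weights, Freixas and Kurz \cite[Theorem~2]{FK} proved
\begin{equation}
  \label{eq_fk}
  c_\mathcal{C}(n)\in O\!\left(\frac{n\log\log n}{\log n}\right).
\end{equation}
They also gave a lower bound of order $\sqrt{n}$, conjectured $c_\mathcal{C}(n)\in\Theta(\sqrt{n})$
\cite[Conjecture~2]{FK}, and proved an upper bound of this order for three subclasses: games with consensus,
games with two types of voters, and games with one shift-minimal winning vector. The best general bound, and the
simplest proof of (\ref{eq_fk}), that we know of is the estimate $\sqrt{n}\ln n$ of Hof, Kern, Kurz, and Paulusma
\cite{HKKP}. It also appears in their joint paper with Pashkovich \cite{HKKPP}, where the removal of the logarithm is
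left open. A recent related work is that of Einy and Haimanko \cite{EH}, who bound an additive measure of
non-weightedness under the stronger hypothesis that all coalitions can be ranked.

\medskip

Here we prove $c_\mathcal{C}(n)<2\sqrt{n}$ for all $n\ge 1$. The argument takes a few lines and relies only on the
definitions. Its ingredients have clear precursors. A case distinction at coalition size $\sqrt{n}$, and weights
taking two values, occur in the treatment of the subclasses in \cite{FK}. The idea of looking at the first member
of a winning coalition of size at most $\sqrt{n}$, and the exchange argument of Lemma~\ref{lemma_exchange}, are
used in \cite{HKKP,HKKPP}. Our contribution is a choice of weights, valid for all complete simple games, for which
a single application of this exchange argument bounds the weight of a losing coalition.

Section~\ref{sec_preliminaries} contains the definitions and the exchange argument. In Section~\ref{sec_maximal} we
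recall the known lower bound, prove the upper bound, and compare the proof with the earlier ones. Open questions
are stated in Section~\ref{sec_conclusion}. An appendix, which is not needed for the main result, improves the
constant factors in both bounds.

\section{Preliminaries}
\label{sec_preliminaries}

\noindent
Given weights $w_1,\dots,w_n\in\mathbb{R}$, we write $w(S)=\sum_{i\in S}w_i$ for $S\subseteq N$.

\begin{definition}
  Let $\alpha\ge 1$. A simple game $\chi$ is \emph{$\alpha$-roughly weighted} if there are weights with $w(W)\ge 1$
  for every winning coalition $W$ and $w(L)\le\alpha$ for every losing coalition $L$. The least such $\alpha$ is the
  \emph{critical threshold value} $\mu(\chi)$.
\end{definition}

The weights in our upper bounds are positive and our lower bounds hold for arbitrary real weights, so it does not
matter whether negative weights are admitted. The next notion comes from the desirability relation of Isbell
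\cite{Isbell}.

\begin{definition}
  A simple game is \emph{complete} if its voters can be numbered so that a winning coalition remains winning
  whenever a member $j$ is replaced by a non-member $i<j$.
\end{definition}

We always use such a numbering, and we call $\min S$ the \emph{first member} of a non-empty coalition $S$.

\begin{lemma}
  \label{lemma_exchange}
  Let $W$ be a winning coalition of a complete simple game, with first member $k$. Then every losing coalition has
  fewer than $|W|$ members in $\{1,\dots,k\}$.
\end{lemma}
\begin{proof}
  Let $A\subseteq\{1,\dots,k\}$ have $|W|$ elements. Replace the voters of $W\setminus A$, one at a time, by the
  equally many voters of $A\setminus W$. Each step brings in a voter with a smaller number, so $A$ is winning.
  Hence no losing coalition contains $A$.
\end{proof}

\section{Maximal critical threshold values of complete simple games}
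\label{sec_maximal}

\noindent
We begin with the lower bound, which is due to Freixas and Kurz \cite{FK}. The short verification of their example
is included only to make Corollary~\ref{cor_theta} self-contained.

\begin{proposition}
  \label{prop_lower}
  For $n\ge 4$ we have $c_\mathcal{C}(n)\ge\sqrt{n}/4$.
\end{proposition}
\begin{proof}
  Put $s=\lfloor\sqrt{n}\rfloor$, $A=\{1,\dots,s\}$, and $B=N\setminus A$, so that $|B|\ge n/2\ge s$. Let a
  coalition win if and only if it meets $A$ and has more than $s$ members. This game is complete, and both $A$ and
  $B$ lose. Take weights showing that it is $\alpha$-roughly weighted. Averaging over the winning coalitions made
  of one voter from $A$ and $s$ voters from $B$ gives
  $$
    1\le\frac{w(A)}{s}+\frac{s\cdot w(B)}{|B|}\le\alpha\left(\frac{1}{s}+\frac{s}{|B|}\right)
    \le\frac{4\alpha}{\sqrt{n}}.
  $$
\end{proof}

Now we come to the main result.

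\begin{theorem}
  \label{thm_main}
  Every complete simple game $\chi$ on $n$ voters satisfies $\mu(\chi)<2\sqrt{n}$.
\end{theorem}
\begin{proof}
  Call a coalition \emph{small} if it has at most $\sqrt{n}$ members. Let $k$ be the largest number that is the
  first member of a small winning coalition, or $k=0$ if no small coalition wins. Set
  $$
    w_1=\dots=w_k=1,\qquad w_{k+1}=\dots=w_n=\frac{1}{\sqrt{n}}.
  $$
  A winning coalition is either small, and then it contains one of the voters $1,\dots,k$, or it has more than
  $\sqrt{n}$ members. In both cases its weight is at least $1$.

  A losing coalition has fewer than $\sqrt{n}$ members in $\{1,\dots,k\}$. This is trivial for $k=0$, and
  otherwise it is Lemma~\ref{lemma_exchange} for a small winning coalition with first member $k$. Its weight is
  therefore less than $\sqrt{n}\cdot 1+n\cdot\frac{1}{\sqrt{n}}=2\sqrt{n}$.
\end{proof}

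Since $\sqrt{n}\in o(n\log\log n/\log n)$, Theorem~\ref{thm_main} implies (\ref{eq_fk}). Together with
Proposition~\ref{prop_lower} it also settles Conjecture~2 of \cite{FK}.

\begin{corollary}
  \label{cor_theta}
  $c_\mathcal{C}(n)\in\Theta\!\left(\sqrt{n}\right)$.
\end{corollary}

Let us point out what has been saved. The proof of (\ref{eq_fk}) in \cite{FK} compares a winning and a losing
coalition lexicographically, bounds quotients of geometric sums in two cases, and ends with an asymptotic estimate.
The proof in \cite{HKKP,HKKPP} gives voter $i$ the weight $1/s_i$, where $s_i$ is the least size of a winning
coalition inside $\{i,\dots,n\}$, with a separate rule for those $i$ where no such coalition exists. The exchange
argument then yields a whole system of inequalities $|L\cap\{1,\dots,i\}|\le s_i-1$ for a losing coalition $L$.
The weight of $L$ is maximized subject to this system, and the optimum is bounded by a harmonic sum, which produces
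the factor $\ln n$. The proof above keeps just one of these inequalities. It needs neither the sequence $(s_i)$,
nor the linear program, nor the harmonic sum.

\section{Conclusion}
\label{sec_conclusion}

\noindent
Two distinct weights suffice to bring every complete simple game on $n$ voters within a factor $2\sqrt{n}$ of
weightedness, and no choice of weights does better by more than a constant factor in the worst case. We have not
determined the best constant. The appendix shows
$$
  1-\frac{1}{e}\le\liminf_{n\to\infty}\frac{c_\mathcal{C}(n)}{\sqrt{n}}
  \le\limsup_{n\to\infty}\frac{c_\mathcal{C}(n)}{\sqrt{n}}\le\sqrt{2}.
$$
It would be interesting to know whether $c_\mathcal{C}(n)/\sqrt{n}$ converges and, if so, to which value.

\appendix
\section{Side results on the constant factor}

\subsection{A larger lower bound}

\noindent
Freixas and Kurz \cite{FK} remark that they know no complete simple game with a critical threshold value above
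$\max(1,\sqrt{n}/2)$. Nesting several copies of their example gives such games for all sufficiently large $n$.

\begin{proposition}
  $\liminf_{n\to\infty}c_\mathcal{C}(n)/\sqrt{n}\ge 1-1/e$.
\end{proposition}
\begin{proof}
  Fix an integer $t\ge 1$ and put $s=\lfloor\sqrt{n}\rfloor$ and $m=\lfloor n/t\rfloor-s$, where $n$ is so large
  that $m\ge s$. Divide the first $t(s+m)$ voters into consecutive blocks $A_1,\dots,A_t,B_t,\dots,B_1$, in this
  order, with $|A_j|=s$ and $|B_j|=m$. Let a coalition win if and only if, for some $1\le j\le t$, it meets
  $A_1\cup\dots\cup A_j$ and has more than $s$ members in $A_1\cup\dots\cup A_t\cup B_t\cup\dots\cup B_j$. Both
  unions are initial segments of $N$, so the game is complete. The coalitions $B_1\cup\dots\cup B_t$ and
  $A_j\cup B_1\cup\dots\cup B_{j-1}$, for $1\le j\le t$, are losing.

  Take weights showing that the game is $\alpha$-roughly weighted, and put
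  $x_j=s-\alpha+w(B_1\cup\dots\cup B_j)$ for $0\le j\le t$. The losing coalitions just listed give $x_t\le s$ and
  $w(A_j)\le s-x_{j-1}$. One voter from $A_j$ wins together with any $s$ voters from $B_j$, so averaging gives
  $$
    1\le\frac{w(A_j)}{s}+\frac{s\cdot w(B_j)}{m}\le 1-\frac{x_{j-1}}{s}+\frac{s}{m}\,(x_j-x_{j-1}),
  $$
  that is, $x_j\ge(1+m/s^2)\,x_{j-1}$. As $x_0=s-\alpha$ and $x_t\le s$, we obtain
  $$
    \alpha\ge s\left(1-\left(1+\frac{m}{s^2}\right)^{-t}\right).
  $$
  For $n\to\infty$ we have $s/\sqrt{n}\to 1$ and $m/s^2\to 1/t$, so the lower limit in question is at least
  $1-(1+1/t)^{-t}$. Now let $t\to\infty$.
\end{proof}

\subsection{A smaller upper bound}

\noindent
The factor $2$ in Theorem~\ref{thm_main} can be reduced if more than two weights are allowed. For this we use a
variant of the numbers $s_i$ from \cite{HKKP,HKKPP}.

\begin{proposition}
  For all $n\ge 1$ we have $c_\mathcal{C}(n)\le\sqrt{2n}$.
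\end{proposition}
\begin{proof}
  Consider a complete simple game on $n$ voters. Let $\sigma_i$ be the least size of a winning coalition with first
  member $i$, or $\sigma_i=\infty$ if there is none. Put $q=\sqrt{2n}$ and
  $w_i=\bigl(1+\max(0,q-\sigma_i)\bigr)/q$. A winning coalition $W$ with first member $i$ satisfies
  $q\cdot w(W)\ge|W|+q-\sigma_i\ge q$. If $i$ is the $r$-th smallest member of a losing coalition $L$, then
  $\sigma_i>r$ by Lemma~\ref{lemma_exchange}. Hence
  $$
    q\cdot w(L)\le n+\sum_{r\ge 1}\max(0,q-r)\le n+\frac{q^2}{2}=q^2,
  $$
  so that $w(L)\le q$.
\end{proof}

\end{document}
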